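# Online Tracking of Unbounded References for Linear Systems with Unknown Dynamics and Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reference tracking for an unknown linear system under adversarial disturbances and convex costs. Niknejad, Adib Yaghmaie and Modares (2024) obtained regret $\mathcal O(T^{2/3})$, with a constant polynomial in the amplitude $R$ of the reference, and left unbounded references and partial observation open. Both are treated here. The reference need only satisfy an unknown, possibly unstable, linear recurrence up to a bounded error. Under a nonresonance condition, the presented algorithm keeps the tracking error bounded and has regret
$$\mathcal O\big(T^{2/3}+\sqrt{T\log(2+R)}\big)$$
against the stabilizing linear policies with bounded tracking error. The rate $T^{2/3}$ therefore holds for amplitudes up to $\exp(T^{1/3})$. A lower bound of $\Omega(\sqrt{T\log R})$ shows that the second term is optimal. In particular, sublinear regret can be guaranteed exactly when the reference grows subexponentially.

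## 1 Introduction

Ramps, accelerating targets and drifting set-points are standard references in control design, and none of them is bounded. Regret guarantees for unknown plants typically rest on some of the following hypotheses: 1) the reference is bounded; 2) the full state is measured; 3) a stabilizing gain is given; and 4) the plant is controllable. The $\mathcal O(T^{2/3})$ bound in Theorem 2 of Niknejad et al. (2024) uses all four, the last through its identification step.

The first hypothesis is the main concern here. A model error $\epsilon$ produces a feedforward error of order $\epsilon R$, and the gradients of a policy that acts on past reference values also grow with $R$. The resulting bounds are superlinear even for a ramp.

In this paper, the polynomial factor in $R$ is replaced by the additive term $\sqrt{T\log(2+R)}$, and none of the four hypotheses is imposed (Theorem 1). The new term is shown to be necessary for a scalar, fully observed plant with a known exosystem and a fixed cost (Theorem 2). The exponent $2/3$ itself is not changed.

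Three observations lead to the upper bound. First, any recurrence that fits the past reference can serve as an internal model, so the exosystem never has to be identified. Second, the resulting loop is a projection onto the trajectories of the plant, so the model error multiplies only bounded signals. Third, every good policy depends on the unbounded signals through a linear combination that stays bounded. This combination can be learned in coordinates that change only $\mathcal O(\log(2+R))$ times.

## 2 Related works

**Control of unknown systems:** Building on the disturbance-action policies of Agarwal et al. (2019), Hazan et al. (2020) obtained regret $\tilde{\mathcal O}(T^{2/3})$. Simchowitz et al. (2020) extended this to partial observation, and Chen & Hazan (2021) removed the stabilizing gain for controllable systems. From these three papers, respectively, we borrow identification by random signs, policies driven by the response to a zero command, and start-up by growing pulses. Regret $\tilde{\mathcal O}(\sqrt T)$ is known for strongly convex costs (Simchowitz, 2020) and for stochastic noise (Cassel et al., 2022). These bounds all depend polynomially on the size of the exogenous signals.

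**Online tracking:** Adib Yaghmaie & Modares (2023) and Tsiamis et al. (2024) track unknown targets with a known plant. Xu (2026), also for a known plant, separates the choice of a trajectory from the feedback that follows it, and needs only that the benchmark trajectories stay close to one another. Our controller is divided in the same way, but it cannot simulate the benchmark trajectories.

**Unbounded signals:** Ghai et al. (2020) and Pai & Zheng (2026) give regret bounds for predicting polynomially growing signals. There is no feedback through an unknown plant in those problems.

**Output regulation and robust control:** The inner loop uses the internal model principle (Francis & Wonham, 1976) and switching within a finite family of controllers (Fu & Barmish, 1986). The view of a feedback loop as a projection appears in Doyle et al. (1993).

**Online learning:** The change of coordinates is the barycentric spanner exchange of Awerbuch & Kleinberg (2008). Geometric weighting of the memory follows Kumar et al. (2023). The lower bound adapts the one-bit-per-block argument of Ben-David et al. (2009).

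## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* Signals are indexed by $1\le k\le T$ and vanish for $k\le0$. The delay operator is $(qs)_k=s_{k-1}$. We write $\|s\|_\infty=\max_k\|s_k\|$, and operators on signals carry the induced norm. A matrix is Schur if its spectral radius is below one. The following standard fact is used throughout.

**(F)** Let $X$ range over a bounded set of square matrices of fixed size with spectral radius at most $\rho_0<\rho$. Then $\|X^i\|$ and the $i$-th coefficient of $1/\det(I-qX)$ are bounded by a uniform constant times $\rho^i$.

### 3.1 Tracking problem

The plant $\theta=(A,B,C)$ is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. For a reference $r_k$, put
$$e_k=y_k-r_k,\qquad o_k=(e_k,u_k),\qquad R=\|r\|_\infty .$$
At step $k$ the learner observes $y_k$ and $r_k$ and chooses $u_k$. It then observes a function $c_k$ and pays $c_k(o_k)$. The sequences $w,v,r,c$ are fixed before the run.

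For $a\in\mathbb R^p$, let $\chi_a=1+\sum_{i=1}^pa^{[i]}q^i$. The *modes* of $a$ are the roots of $\lambda^p+a^{[1]}\lambda^{p-1}+\dots+a^{[p]}$.

**Definition 1** *A pair $(\theta,a)$ is admissible if $\theta$ is stabilizable and detectable, and*
$$\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}\ \text{has full column rank at every mode $\lambda$ of $a$ with }|\lambda|\ge1.\tag{2}$$

For square plants, (2) is the classical nonresonance condition. For $C=I$, it holds whenever $B$ has full column rank.

The Markov parameters are $P_i(\theta)=CA^{i-1}B$, and
$$\operatorname{dist}(\theta,\theta')=\max_{1\le i\le 2n}\|P_i(\theta)-P_i(\theta')\|.$$
By the Cayley–Hamilton theorem, two plants at distance zero have the same transfer function.

### 3.2 Performance index

**Definition 2** *The benchmark class $\Pi$ consists of the policies*
$$\xi_{k+1}=A_\pi\xi_k+B_\pi\begin{bmatrix}e_k\\ r_k\end{bmatrix},\qquad u_k=C_\pi\xi_k+D_\pi\begin{bmatrix}e_k\\ r_k\end{bmatrix},\qquad \xi_k\in\mathbb R^{n_c},\tag{3}$$
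*with three properties. The four matrices and $\xi_1$ have norm at most $\kappa$. The closed loop with (1) has spectral radius at most $1-\gamma$, where $\gamma>0$. The resulting trajectory $o^\pi=(e^\pi,u^\pi)$ satisfies $\|e^\pi\|_\infty\le\kappa_e$.*

Performance is measured by
$$\text{Regret}=\sum_{k=1}^Tc_k(o_k)-\inf_{\pi\in\Pi}\sum_{k=1}^Tc_k(o^\pi_k).$$

### 3.3 The presented policy

The learner chooses a *command* $d_k=(d^e_k,d^u_k)$. An inner loop with state $\zeta_k\in\mathbb R^{n+mp}$, $\zeta_1=0$, converts it into an input:
$$\zeta_{k+1}=\Omega_k\zeta_k+L_k(e_k-d^e_k),\qquad \big(\chi_{\hat a_k}(u-d^u)\big)_k=K_k\zeta_k+\iota_k.\tag{4}$$
The second equation determines $u_k$. The signal $\iota$ consists of finitely many start-up pulses. The sequence $(\hat a_k,\Omega_k,L_k,K_k)$ is called the *schedule*.

The state of the loop (1), (4) consists of $x_k$, the last $p$ values of $u-d^u$, and $\zeta_k$. Its transition matrix for a plant $\theta'$, coefficients $a'$ and controller $\mathcal K=(\Omega,L,K)$ is denoted by $\Phi(\theta',a',\mathcal K)$.

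Fix a schedule. Let $\mathcal G(\theta')$ be the linear map $d\mapsto o$ obtained with plant $\theta'$ when $x_1,w,v,r,\iota$ all vanish. Write
$$(\mathcal G(\theta')d)_k=\sum_{t\le k}G_{k,t}(\theta')d_t,\qquad \mathcal G=\mathcal G(\theta).$$
Let $o^0$ be the response of the actual, disturbed system to $d=0$. By linearity,
$$o=o^0+\mathcal Gd.\tag{5}$$

Call $(y,u)$ an *undisturbed trajectory* of $\theta'$ if $y_k=\sum_{i\ge1}P_i(\theta')u_{k-i}$. Every output of $\mathcal G(\theta')$ is such a trajectory. Conversely, if the command $d$ is one, then $o=d$ and $\zeta=0$ solve the loop equations. Hence
$$\mathcal G(\theta')d=d\quad\text{for every undisturbed trajectory $d$ of }\theta'.\tag{6}$$

### 3.4 Assumptions and the optimal tracking problem

**Assumption 1 (dynamical system)** *The unknown pair $(\theta,a)$ lies in a known compact set $\mathcal M$ of admissible pairs. The set of plants occurring in $\mathcal M$ is denoted by $\Theta$.*

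**Assumption 2 (disturbance)** *$\|x_1\|,\|w\|_\infty,\|v\|_\infty\le\kappa$.*

**Assumption 3 (reference signal)** *$\|\chi_ar\|_\infty\le\kappa$.*

**Assumption 4 (cost function)** *Each $c_k$ is convex. There is a policy $\bar\pi\in\Pi$, unknown to the learner, such that all subgradients of $c_k$ at $(e,u)$ have norm at most $G_c(1+\|e\|+\|u-u_k^{\bar\pi}\|)$.*

Constants in $\mathcal O(\cdot)$ depend only on the dimensions and on $\mathcal M,\kappa,\gamma,\kappa_e,G_c$, which the learner knows. They never depend on $T$ or $R$.

**Remark 1 (bounded references)** The setting of Niknejad et al. (2024) is the case $C=I$, $v=0$, $a=0$. Condition (2) is then vacuous, and the error bound in Definition 2 is automatic for a suitable $\kappa_e$. Assumption 4 follows from their gradient condition. Their benchmark is $u_k=K_{fb}x_k+K_{ff}z_k$, where $z_{k+1}=Sz_k$, $r_k=Fz_k$ and $(S,F)$ is detectable. This has the form (3): choose $L$ with $S+LF$ Schur, and set $\xi_1=z_1$ and $\xi_{k+1}=(S+LF)\xi_k-Lr_k$, so that $\xi=z$.

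**Remark 2 (unbounded references)** Every exosystem, stable or not, satisfies Assumption 3 with $\chi_a=\det(I-qS)$ and a suitable $\kappa$. This remains true with bounded noise in its state and output. In the setting of Remark 1, suppose that the regulator equation $FS=AF+B\Gamma$ holds. Then $u=Ke+\Gamma z$ gives $e_{k+1}=(A+BK)e_k+w_k$, so these regulators have bounded error however fast $r$ grows. Assumption 4 allows a quadratic cost in $e$ plus any Lipschitz convex cost in $(e,u)$. It does not allow $\|u\|^2$ when tracking requires unbounded inputs.

**Problem 1** *Under Assumptions 1–4, and without knowing $R$, choose the schedule and the commands so that the regret is small.*

## 4 Memory-augmented online tracking algorithm

### 4.1 Start-up and schedule

The schedule is drawn from a finite bank prepared from $\mathcal M$. The next lemma is proved in Appendix A.

**Lemma 1** *There are finitely many tuples $(\theta_j,a_j,\mathcal K_j,\epsilon_j)$ with $\epsilon_j>0$, and a constant $\rho_1<1$, with the following properties.*

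1. *Every $(\theta',a')\in\mathcal M$ has an index $j$ with $\operatorname{dist}(\theta',\theta_j)\le\epsilon_j$ and $\|a'-a_j\|\le\epsilon_j$.*
2. *If $\theta'\in\Theta$, $\operatorname{dist}(\theta',\theta_j)\le3\epsilon_j$, and $\|a'_i-a_j\|\le\epsilon_j$ for all $i$, then*
$$\|\Phi(\theta',a'_t,\mathcal K_j)\cdots\Phi(\theta',a'_1,\mathcal K_j)\|=\mathcal O(\rho_1^t).$$

Put $\epsilon_0=\min_j\epsilon_j$, and fix $\rho$ with $\max(\rho_1,1-\gamma)<\rho<1$.

During the first $k_0=m(2n+1)$ steps, the schedule and the command are zero, so $u=\iota$. The pulses specified in Lemma 2 yield estimates $\tilde P_i$ with $\|\tilde P_i-P_i(\theta)\|\le\epsilon_0$ for $i\le2n$. Let
$$\Theta_0=\{\theta'\in\Theta:\ \max_{i\le2n}\|P_i(\theta')-\tilde P_i\|\le\epsilon_0\}.$$
At a step $k>k_0$, call $j$ *alive* if $\max_{i\le 2n}\|P_i(\theta_j)-\tilde P_i\|\le2\epsilon_j$ and some $a'$ satisfies
$$\|a'-a_j\|\le\epsilon_j,\qquad \|(\chi_{a'}r)_t\|\le\kappa\quad\text{for all }t\le k.\tag{7}$$
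The schedule uses $\mathcal K_j$ for the least alive $j$, and takes for $\hat a_k$ the solution of (7) nearest to $a_j$. It depends only on the start-up data and the reference. It is therefore deterministic and unaffected by later commands.

### 4.2 Normalized features and truncated cost

Let $\hat\theta\in\Theta_0$ be an estimate, with $\hat{\mathcal G}=\mathcal G(\hat\theta)$ and $\hat G_{k,t}=G_{k,t}(\hat\theta)$. Define
$$\hat o^0=o-\hat{\mathcal G}d.\tag{8}$$
The value $\hat o^0_k$ is available before $d_k$ is chosen. Indeed, $\hat G_{k,k}=\operatorname{diag}(0,I)$, and (4) determines $u_k-d_k^u$ without using $d_k$.

Let $\nu=n+n_c$. Stack $(\hat o^0_{k-i},r_{k-i})$, $0\le i\le\nu$, into a vector $\hat\phi_k$. The same vector formed with $o^0$ is denoted by $\phi_k$.

These features can be as large as $R$. The algorithm keeps an invertible matrix $W$, constant on intervals called *epochs*, and works with $\psi_k=W^{-1}\hat\phi_k$.

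Let $H=\lceil\log T/\log(1/\rho)\rceil$. Let $\mathcal Y$ be the Frobenius ball of radius $\kappa_M\ge1$ in the parameters $M=(M^{[0]},\dots,M^{[H]})$. The constant $\kappa_M$ is fixed in Lemma 7. In an epoch that begins at step $\tau$, define
$$d_k(M)=\sum_{i=0}^{\min(H,k-\tau)}\rho^{i/2}M^{[i]}\psi_{k-i},\tag{9}$$
$$\tilde o_k(M)=\hat o^0_k+\sum_{t=\tau}^k\hat G_{k,t}\,d_t(M),\qquad f_k(M)=c_k(\tilde o_k(M)).\tag{10}$$
The truncated cost $f_k$ is convex.

### 4.3 The overall online learning algorithm

Set $T_0=\lceil T^{2/3}\rceil$, $\mathcal I=\{k_0+1,\dots,k_0+T_0\}$ and $T_1=k_0+T_0+2n+\nu$.

---

**Algorithm 1** Online tracking of an unbounded reference (stopped at step $T$)

**Stage 0: Start-up.** Apply the pulses and form $\Theta_0$. From then on, run (4) with the schedule of Section 4.1.

**Stage 1: System identification.**

1. For $k\in\mathcal I$, use $d_k=(0,\eta_k)$ with independent uniform $\eta_k\in\{\pm1\}^m$. Then use $d_k=0$ through step $T_1$.
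2. Let $Y_{t,i}(\theta')$ be the block of $G_{t+i,t}(\theta')$ from $d^u$ to $e$. For $1\le i\le2n$, put
$$\hat Y_i=\frac1{T_0}\sum_{t\in\mathcal I}e_{t+i}\eta_t^\top,\qquad \bar Y_i(\theta')=\frac1{T_0}\sum_{t\in\mathcal I}Y_{t,i}(\theta').$$
3. Choose $\hat\theta\in\Theta_0$ minimizing $\max_i\|\bar Y_i(\hat\theta)-\hat Y_i\|$ to within $T_0^{-1/2}$.

**Stage 2: Tracking.** Set $W=I$ and begin an epoch with $M_{T_1+1}=0$. For $k>T_1$:

4. If a coordinate of $W^{-1}\hat\phi_k$ exceeds $2$ in absolute value, replace the column of $W$ indexed by the first such coordinate with $\hat\phi_k$. In that case, begin a new epoch with $\tau=k$ and $M_k=0$.
5. Set $\psi_k=W^{-1}\hat\phi_k$ and use $d_k=d_k(M_k)$.
6. Observe $c_k$ and take a subgradient step,
$$M_{k+1}=\operatorname{Proj}_{\mathcal Y}\big(M_k-(k-\tau+1)^{-1/2}\nabla f_k(M_k)\big).$$

---

**Remark 3** The bank is built offline, and the only other nonconvex computation is the single fit in line 3. The constants come from compactness and are not explicit. Without a given stabilizing gain, exponential dependence on the dimension is unavoidable (Chen & Hazan, 2021).

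### 4.4 Regret analysis

**Theorem 1** *Under Assumptions 1–4, every run of Algorithm 1 satisfies $\|e\|_\infty=\mathcal O(1)$. Moreover,*
$$\mathbb E[\text{Regret}]\le\mathcal O\big(T^{2/3}+\sqrt{T\log(2+R)}\big).$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\text{Regret}\le\mathcal O\big(T^{2/3}\sqrt{\log(2/\delta)}+\sqrt{T\log(2+R)}\big).$$

*Proof:* Let $\epsilon=\operatorname{dist}(\hat\theta,\theta)$, let $N$ be the number of epochs, and fix $\pi\in\Pi$. Lemma 6 gives the bound on $e$. It also shows that $c_k$ is $\mathcal O(1)$-Lipschitz on a ball of radius $\mathcal O(1)$ containing all the arguments used below. Each step thus contributes $\mathcal O(1)$ to the regret, which settles the case $T\le T_1$. For $T>T_1$, we show that on every run
$$\sum_{k=1}^T\big(c_k(o_k)-c_k(o_k^\pi)\big)\le\mathcal O\big(T_0+T\epsilon+\sqrt{TN}\big).\tag{11}$$

If $\epsilon>1/\kappa_M$, this follows from the per-step bound. Assume $\epsilon\le1/\kappa_M$. Stages 0 and 1 contribute $\mathcal O(T_0)$. Consider an epoch with first step $\tau$ and length $\ell$, and let $M^*\in\mathcal Y$ be given by Lemma 7. The contribution of the epoch is
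$$\underbrace{\sum_k\big(c_k(o_k)-f_k(M_k)\big)}_{\Sigma_1}+\underbrace{\sum_k\big(f_k(M_k)-f_k(M^*)\big)}_{\Sigma_2}+\underbrace{\sum_k\big(f_k(M^*)-c_k(o_k^\pi)\big)}_{\Sigma_3}.$$

*The term $\Sigma_2$.* For any convex losses with subgradients bounded by $G$ on a convex set of diameter $\Delta$, projected gradient descent with steps $j^{-1/2}$ has regret at most $(\Delta^2/2+G^2)\sqrt\ell$ after $\ell$ rounds (Zinkevich, 2003). Hence $\Sigma_2\le\mathcal O(\sqrt\ell)$. The step sizes also give $\sum_j\|M_{j+1}-M_j\|_F=\mathcal O(\sqrt\ell)$ within the epoch.

*The term $\Sigma_1$.* By (8) and (10),
$$o_k-\tilde o_k(M_k)=\sum_{t<\tau}\hat G_{k,t}d_t+\sum_{t=\tau}^k\hat G_{k,t}\,d_t(M_t-M_k).$$
By Lemmas 2 and 6, this has norm $\mathcal O\big(\rho^{k-\tau}+\sum_{t=\tau}^k\rho^{k-t}\|M_t-M_k\|_F\big)$. On summing over $k$, the increment $\|M_{j+1}-M_j\|_F$ receives weight at most $\sum_{t\le j<k}\rho^{k-t}\le(1-\rho)^{-2}$. Thus $\Sigma_1\le\mathcal O(\sqrt\ell)$.

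*The term $\Sigma_3$.* Lemma 7 gives $\Sigma_3\le\mathcal O(1+\ell\epsilon)$.

Summing over the epochs and applying the Cauchy–Schwarz inequality proves (11), uniformly in $\pi$. Finally, $N=\mathcal O(\log(2+R))$ by Lemma 6, and Lemma 4 bounds $\epsilon$ in mean and with high probability. ∎

**Corollary 1** *If the modes of $a$ have modulus at most $\lambda$, where $\lambda\ge1$, then $\mathbb E[\text{Regret}]\le\mathcal O(T^{2/3}+T\sqrt{\log\lambda})$. In particular, modes on the unit circle of any multiplicity give $\mathcal O(T^{2/3})$.*

*Proof:* The $i$-th coefficient of $1/\chi_a$ has modulus at most $(i+1)^{p-1}\lambda^i$. Hence $R\le\kappa T^p\lambda^T$. ∎

## 5 Hardness results

### 5.1 The dynamical system, reference, and cost function

Consider the scalar problem
$$x_{k+1}=Ax_k+u_k+w_k,\quad y_k=x_k,\quad x_1=0,\quad r_k=\lambda^{k-1},\quad c_k(e,u)=|e|,\tag{12}$$
with $|A|\le\frac12$, $1\le\lambda\le2$ and $|w_k|\le15$. Only $A$ and $w$ are unknown, and the zero gain is stabilizing. The policy $\pi_A$ given by $u_k=-Ax_k+\lambda r_k$ has $e_{k+1}=w_k$. Assumptions 1–4 thus hold for the whole family with $\kappa=\kappa_e=15$, $\gamma=\frac12$ and $G_c=1$.

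**Theorem 2** *Let $T$ exceed an absolute constant, and suppose that $R=\lambda^{T-1}\ge T^8$. For every randomized learner there are $A$ and a deterministic sequence $w$ in (12) such that*
$$\mathbb E[\text{Regret}]\ge\tfrac1{200}\sqrt{T\log R}.$$

Together with Theorem 1, this shows that the minimax regret of (12) is $\Theta(\sqrt{T\log R})$ throughout $\exp(T^{1/3})\le R\le2^{T-1}$. It is linear in $T$ for every fixed $\lambda\in(1,2]$. The proof occupies Sections 5.2 and 5.3.

### 5.2 Disturbances

The construction makes one new digit of $A$ relevant each time the reference grows by a factor of four. Put
$$\ell=\Big\lceil\frac{\log4}{\log\lambda}\Big\rceil,\qquad N=\Big\lfloor\frac{T-1}{2\ell}\Big\rfloor,\qquad t_i=T-(N-i+1)\ell,\qquad \varepsilon=\frac1{8\sqrt\ell}.$$
Then $\ell\le3T/\log R\le T/8$, $N\ell\ge T/4$, and $r_{t_1}\ge\sqrt R\ge T^4$.

Block $0$ is $\{1,\dots,t_1-1\}$. For $1\le i\le N$, block $i$ is $\{t_i,\dots,t_i+\ell-1\}$. The blocks partition $\{1,\dots,T-1\}$. In block $0$ set $g_k=1$ and $\varepsilon_k=0$. In block $i\ge1$ set $g_k=r_k/r_{t_i}\in[1,4]$ and $\varepsilon_k=\varepsilon$.

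Draw independent uniform signs $b_1,\dots,b_N$, put $b_0=0$, and define
$$A=\sum_{j=1}^N\frac{b_j}{r_{t_j}},\qquad A_i=\sum_{1\le j<i}\frac{b_j}{r_{t_j}}.$$
Given these signs, draw independent $\sigma_k\in\{\pm1\}$ with mean $\varepsilon b_i$ in block $i$. Independently, draw i.i.d. $\omega_k$ uniform on $[-1/T,1/T]$. For $k$ in block $i$, set
$$s_k=\frac{(A-A_i)r_k}{g_k},\qquad w_k=g_k(2\sigma_k-s_k)+\omega_k.$$
Since $r_{t_{j+1}}\ge4r_{t_j}$, we have $|A-A_i|\le\frac43T^{-4}$ and $|s_k|\le\frac43$. Hence $|A|\le\frac12$ and $|w_k|\le15$. The instance is drawn independently of the learner.

### 5.3 Evaluation of the benchmark and of the learner

**The benchmark.** In block $i\ge1$, $s_k$ equals $b_i$ plus a linear combination of later signs. Thus $\mathbb E[\sigma_ks_k]=\varepsilon_k$, and this also holds in block $0$. Since $|2\sigma_k-s_k|=2-\sigma_ks_k$,
$$\mathbb E|e^{\pi_A}_{k+1}|\le g_k(2-\varepsilon_k)+1/T.\tag{13}$$

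**The learner in an auxiliary game.** In block $i$, the state obeys
$$x_{k+1}=A_ix_k+u_k+2g_k\sigma_k+\omega_k+(A-A_i)e_k.\tag{14}$$
Run the same learner in the game obtained by deleting the last term, and write $\mathbb E'$ for expectation in that game. Let $\mathcal F_k$ be generated by the learner's seed, the signs $b_j$ with $j<i$, and $(\sigma_t,\omega_t)_{t<k}$. Then
$$e_{k+1}=\mu_k+2g_k\sigma_k+\omega_k$$
with $\mu_k$ measurable with respect to $\mathcal F_k$. If $\bar\mu_k$ is $\mu_k$ clipped to $[-2g_k,2g_k]$, then
$$\min(|e_{k+1}|,16)\ge|\bar\mu_k+2g_k\sigma_k|-1/T=2g_k+\bar\mu_k\sigma_k-1/T.$$

We have $\mathbb E'[\sigma_k\mid\mathcal F_k]=\varepsilon\,\mathbb E'[b_i\mid\mathcal F_k]$, which vanishes in block $0$. For $i\ge1$, only the earlier coins of block $i$ carry information on $b_i$. So $\mathbb E'\big|\mathbb E'[b_i\mid\mathcal F_k]\big|$ is the total variation distance between their laws under $b_i=1$ and $b_i=-1$. Each coin contributes relative entropy at most $4\varepsilon^2$. By Pinsker's inequality, the distance is at most $\varepsilon\sqrt{2\ell}\le\frac14$. Consequently,
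$$\mathbb E'\min(|e_{k+1}|,16)\ge g_k(2-\varepsilon_k/2)-1/T.\tag{15}$$

**Comparison of the two games.** Stop both games when $|e_k|$ first exceeds $16T$. Condition on the seed, on all $b_j$ and $\sigma_t$, and on a common history that has not stopped. The two laws of $x_{k+1}$ are uniform on intervals of length $2/T$. By (14), their centers differ by at most $\frac43T^{-4}\cdot16T$, so their total variation distance is at most $11/T^2$. The laws of the stopped paths therefore differ by at most $11/T$.

The variable $Z=\min\big(16T,\sum_{k=2}^T|e_k|\big)$ is a function of the stopped path, so $|\mathbb EZ-\mathbb E'Z|\le176$. It also satisfies
$$\sum_{k=2}^T\min(|e_k|,16)\le Z\le\sum_{k=2}^T|e_k|.$$
The learner and $\pi_A$ pay the same cost at step $1$. Combining (13) and (15) gives
$$\mathbb E[\text{Regret}]\ge\frac12\sum_kg_k\varepsilon_k-178\ge\frac{T}{64\sqrt\ell}-178\ge\frac{\sqrt{T\log R}}{111}-178.$$
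For large $T$, some realization of $(A,w)$ therefore satisfies the bound of Theorem 2. ∎

### 5.4 The role of the remaining hypotheses

The error bound in Definition 2 cannot be omitted, even for a ramp. Let $x_{k+1}=u_k$, $r_k=k$ and $c_k=|u-\sigma_kr_k|$, with independent uniform signs $\sigma_k$. Any learner pays at least $\sum_kr_k$ in expectation. The better of the two policies $u=\pm r$ pays $\sum_kr_k-|\sum_k\sigma_kr_k|$. By Khintchine's inequality, the regret against them is $\Omega(T^{3/2})$.

Condition (2) cannot be omitted either. Give the same plant a second input that has no effect on the state, and put the cost above on that input. The policies $u=(r,\pm r)$ both have bounded tracking error, and the regret is again $\Omega(T^{3/2})$.

## 6 Conclusion

An unknown, partially observed plant can track an unbounded reference with regret $\mathcal O(T^{2/3}+\sqrt{T\log(2+R)})$, and the dependence on the amplitude is optimal. Polynomial growth leaves the rate unchanged, whereas exponential growth can force linear regret. Explicit constants and a polynomial-time construction of the controller bank are left open.

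## A Results related to the inner loop

- Lemma 1 provides the controller bank.
- Lemma 2 specifies the pulses and proves stability.
- Lemma 3 bounds the gap between $o^0$ and every benchmark trajectory.

*Proof of Lemma 1:* Fix $(\theta^\circ,a^\circ)\in\mathcal M$ and write $\theta^\circ=(A,B,C)$. Consider the cascade from $\mu$ to $y$,
$$x_{k+1}=Ax_k+Bu_k,\qquad (\chi_{a^\circ}u)_k=\mu_k,\qquad y_k=Cx_k,$$
with state $(x_k,u_{k-1},\dots,u_{k-p})$.

The cascade is stabilizable. State feedback on $\mu$ can enforce $u_k=K_0x_k$ with $A+BK_0$ Schur, and the remaining diagonal block is then a nilpotent shift.

It is also detectable. An unobservable eigenvector with eigenvalue $|\lambda|\ge1$ has the form $(x,\lambda^{-1}u,\dots,\lambda^{-p}u)$, where
$$(A-\lambda I)x+Bu=0,\qquad Cx=0,\qquad \chi_{a^\circ}(1/\lambda)u=0.$$
If $u\ne0$, then $\lambda$ is a mode, which contradicts (2). If $u=0$, detectability of $\theta^\circ$ gives $x=0$. Hence an observer-based controller $\mathcal K$ of order $n+mp$ makes $\Phi(\theta^\circ,a^\circ,\mathcal K)$ Schur.

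Let $\theta'\in\Theta$ be at distance zero from $\theta^\circ$. By the Kalman decomposition, the eigenvalues of $\Phi(\theta',a^\circ,\mathcal K)$ are those of the loop around the common minimal realization, together with the uncontrollable or unobservable eigenvalues of $\theta'$. All of them lie in the open unit disc.

By compactness of $\Theta$ and continuity of the spectral radius, there is $\epsilon^\circ>0$ such that $\Phi(\theta',a^\circ,\mathcal K)$ is Schur on the compact set $\{\theta'\in\Theta:\operatorname{dist}(\theta',\theta^\circ)\le3\epsilon^\circ\}$. By (F), some fixed power $t^\circ$ of this matrix has norm at most $\frac14$ on that set. Decrease $\epsilon^\circ$ until, by uniform continuity, every product of $t^\circ$ factors $\Phi(\theta',a'_i,\mathcal K)$ with $\|a_i'-a^\circ\|\le\epsilon^\circ$ has norm at most $\frac12$. This gives the exponential decay in property 2.

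The open sets $\{\operatorname{dist}(\theta',\theta^\circ)<\epsilon^\circ,\ \|a'-a^\circ\|<\epsilon^\circ\}$ cover $\mathcal M$. A finite subcover completes the proof. ∎

**Lemma 2** *Pulses of size $\mathcal O(1)$ yield the estimates $\tilde P_i$ of Section 4.1. The schedule is well defined. For every $\theta'\in\Theta_0$, the transition matrices of the scheduled loop over $t$ steps have norm $\mathcal O(\rho^t)$, and $\|G_{k,t}(\theta')\|=\mathcal O(\rho^{k-t})$.*

*Proof:* For $j=1,\dots,m$, apply $\Lambda_j$ times the $j$-th unit vector at step $k_j=1+(j-1)(2n+1)$. Apply zero at all other start-up steps. For $1\le i\le2n$, the output $y_{k_j+i}$ is $\Lambda_j$ times the $j$-th column of $P_i(\theta)$, plus a remainder. The remainder has norm at most $\kappa_0(1+\sum_{j'<j}\Lambda_{j'})$ for a known constant $\kappa_0$. Choose
$$\Lambda_j=\frac{\sqrt m\,\kappa_0}{\epsilon_0}\Big(1+\sum_{j'<j}\Lambda_{j'}\Big),$$
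and let $y_{k_j+i}/\Lambda_j$ be the $j$-th column of $\tilde P_i$. This gives accuracy $\epsilon_0$, so $\theta\in\Theta_0$.

The index that Lemma 1 assigns to $(\theta,a)$ is always alive, with $a'=a$ in (7). An index that ceases to be alive never becomes alive again. The controller thus changes $\mathcal O(1)$ times.

If $j$ is alive and $\theta'\in\Theta_0$, then $\operatorname{dist}(\theta',\theta_j)\le3\epsilon_j$. So Lemma 1 applies between changes. Multiplying the bounds for these intervals and for the $k_0$ start-up steps proves the decay. The input and output matrices of the loop are bounded, which gives the bound on $G_{k,t}$. ∎

**Lemma 3** *For $\pi\in\Pi$, let $d^\pi=o^\pi-o^0$. Then $\mathcal Gd^\pi=d^\pi$ and $\|d^\pi\|_\infty=\mathcal O(1)$. Moreover, $\|e^0\|_\infty=\mathcal O(1)$ and $\|o^0\|_\infty=\mathcal O(1+R)$.*

*Proof:* The signal $d^\pi$ is an undisturbed trajectory of $\theta$, so (6) gives the first claim.

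The loop closed by $\pi$ is time-invariant and satisfies (F). Hence
$$u^\pi_k=\sum_{i\ge0}Q_ir_{k-i}+u'_k,\qquad \|Q_i\|=\mathcal O(\rho^i),\qquad \|u'\|_\infty=\mathcal O(1).$$
For each fixed $k$, the scalar polynomial $\chi_{\hat a_k}$ commutes with this convolution. Therefore
$$(\chi_{\hat a_k}u^\pi)_k=\sum_{i\ge0}Q_i(\chi_{\hat a_k}r)_{k-i}+\mathcal O(1)=\mathcal O(1).$$
For $k>k_0$, the last step uses (7), which holds on the entire past. For $k\le k_0$, it uses $r_t=\mathcal O(1)$ for $t\le k_0$, a consequence of Assumption 3.

Put $\tilde x=x^0-x^\pi$ and $\tilde u=u^0-u^\pi$. These signals start from zero and satisfy
$$\begin{aligned}\tilde x_{k+1}&=A\tilde x_k+B\tilde u_k,\\ (\chi_{\hat a_k}\tilde u)_k&=K_k\zeta^0_k+\iota_k-(\chi_{\hat a_k}u^\pi)_k,\\ \zeta^0_{k+1}&=\Omega_k\zeta^0_k+L_kC\tilde x_k+L_ke^\pi_k.\end{aligned}$$
This is the scheduled loop driven by bounded inputs. By Lemma 2, $d^\pi=-(C\tilde x,\tilde u)$ is bounded. The last two claims follow on taking $\pi=\bar\pi$, since $\|e^{\bar\pi}\|_\infty\le\kappa_e$ and $\|u^{\bar\pi}\|_\infty=\mathcal O(1+R)$. ∎

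## B Results related to system identification

- Lemma 4 bounds the error in the Markov parameters.
- Lemma 5 converts it into an error in the operator $\mathcal G$.

**Lemma 4** *With probability at least $1-\delta$, $\epsilon=\operatorname{dist}(\hat\theta,\theta)$ is $\mathcal O(\sqrt{\log(2/\delta)/T_0})$. Also, $\mathbb E\epsilon=\mathcal O(T_0^{-1/2})$.*

*Proof:* The signal $o^0$ and the schedule are deterministic. By (5) and independence of the $\eta_t$, $\mathbb E\hat Y_i=\bar Y_i(\theta)$. Lemmas 2 and 3 give $e_k=\mathcal O(1)$ during Stage 1. Changing one vector $\eta_s$ changes $e_k$ by $\mathcal O(\rho^{k-s})$ for $k>s$, and so changes $\hat Y_i$ by $\mathcal O(1/T_0)$.

A function of $T_0$ independent variables with differences bounded by $b$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(T_0b^2))$ (McDiarmid, 1989). Apply this to each entry of each $\hat Y_i$. Since $\theta\in\Theta_0$, line 3 then gives, with probability at least $1-\delta$,
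$$\max_i\|\bar Y_i(\hat\theta)-\bar Y_i(\theta)\|=\mathcal O\big(\sqrt{\log(2/\delta)/T_0}\big).$$

It remains to pass to the Markov parameters. An impulse in $d^u$ at step $t$ produces the outputs
$$Y_{t,i}=P_i+\sum_{s=1}^{i-1}P_{i-s}U_{t,s},$$
where $U_{t,s}$ is the input response at step $t+s$. By (4), $U_{t,s}$ is linear in $Y_{t,1},\dots,Y_{t,s-1}$, with bounded coefficients that depend only on the schedule. Thus $\bar Y_i-P_i$ is a polynomial in $P_1,\dots,P_{i-1}$ of bounded degree and with bounded coefficients. It follows that
$$\|P_i(\hat\theta)-P_i(\theta)\|\le\|\bar Y_i(\hat\theta)-\bar Y_i(\theta)\|+\mathcal O\Big(\max_{j<i}\|P_j(\hat\theta)-P_j(\theta)\|\Big).$$
Induction on $i\le2n$ proves the tail bound, and integrating it bounds the mean. ∎

**Lemma 5** *$\|\hat{\mathcal G}-\mathcal G\|=\mathcal O(\epsilon)$.*

*Proof:* Fix an alive index $j$. Let $\mathcal H$ and $\hat{\mathcal H}$ be the command-to-trajectory maps of $\theta$ and $\hat\theta$ under the constant schedule $(a_j,\mathcal K_j)$. They are time-invariant of order $n_1=2(n+mp)$. By Lemma 1, their state matrices $\Phi$ and $\hat\Phi$ have spectral radius at most $\rho_1$.

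The Cayley–Hamilton theorem for $\operatorname{diag}(A,\hat A)$ gives $\|P_i(\hat\theta)-P_i(\theta)\|=\mathcal O(\epsilon)$ for all $i\le2n_1$. The impulse response of the loop at lag $i$ is a fixed polynomial in $P_1,\dots,P_i$. So the coefficients of the power series $\mathcal H-\hat{\mathcal H}$ up to degree $2n_1$ are $\mathcal O(\epsilon)$. The product
$$\det(I-q\Phi)\det(I-q\hat\Phi)\,(\mathcal H-\hat{\mathcal H})$$
is a polynomial of degree at most $2n_1$, so all its coefficients are $\mathcal O(\epsilon)$. Dividing by the determinants and using (F) gives $\|\mathcal H-\hat{\mathcal H}\|=\mathcal O(\epsilon)$.

Three identities transfer this bound to the time-varying schedule:
$$\mathcal H\mathcal G=\mathcal G,\qquad \hat{\mathcal G}\hat{\mathcal H}=\hat{\mathcal H},\qquad \hat{\mathcal G}(I-\mathcal G)=0.$$
The first two follow from (6), which holds for every schedule. For the third, note that (4) involves the trajectory and the command only through their difference. If $o=\mathcal Gd$, then the zero trajectory with command $d-o$ has the same difference, and so satisfies (4) with $\iota=0$. Zero is an undisturbed trajectory of $\hat\theta$, so $\hat{\mathcal G}(d-o)=0$.

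Combining the identities,
$$\hat{\mathcal G}-\mathcal G=(\hat{\mathcal G}-I)\mathcal G=(\hat{\mathcal G}-I)(\mathcal H-\hat{\mathcal H})\mathcal G.$$
The outer factors are bounded by Lemma 2. ∎

## C Helper results for the regret bound

- Lemma 6 bounds the signals and the number of epochs.
- Lemma 7 represents each benchmark policy within an epoch.

**Lemma 6** *On every run, and with constants independent of $\kappa_M$,*
$$\|d_k(M)\|=\mathcal O(\|M\|_F),\qquad \|d\|_\infty=\mathcal O(\kappa_M),\qquad \|\hat o^0-o^0\|_\infty=\mathcal O(\epsilon\kappa_M).\tag{16}$$
*Once $\kappa_M$ is fixed as a constant, the following also hold.*

1. *The points $o_k$, $o^\pi_k$ for $\pi\in\Pi$, and $\tilde o_k(M)$ for $M\in\mathcal Y$ lie in a ball of radius $\mathcal O(1)$ about $o^0_k$. In particular, $\|e\|_\infty=\mathcal O(1)$.*
2. *The subgradients of $c_k$ on this ball, and of $f_k$ on $\mathcal Y$, are $\mathcal O(1)$.*
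3. *The number of epochs is $\mathcal O(\log(2+R))$.*

*Proof:* The coordinates of $\psi_k$ lie in $[-2,2]$; after an exchange, $\psi_k$ is a standard basis vector. The Cauchy–Schwarz inequality in (9) gives the first two bounds of (16). By (5) and (8), $\hat o^0-o^0=(\mathcal G-\hat{\mathcal G})d$, so Lemma 5 gives the third.

Claim 1 follows from (16), Lemmas 2 and 3, and $\epsilon\le2\epsilon_0$. On the ball, both $\|e\|$ and $\|u-u_k^{\bar\pi}\|$ are $\mathcal O(1)$. The linear part of $M\mapsto\tilde o_k(M)$ has norm $\mathcal O(1)$. Claim 2 thus follows from Assumption 4 and the chain rule.

By Cramer's rule, each exchange multiplies $|\det W|$ by more than $2$. The determinant starts at $1$. By Lemma 3 and (16), every column of $W$ has norm $\mathcal O(1+R)$. Since $W$ has fixed size, Hadamard's inequality gives $\log|\det W|=\mathcal O(\log(2+R))$. This proves claim 3. ∎

**Lemma 7** *There is a constant $\kappa_M$ for which the following holds whenever $\epsilon\le1/\kappa_M$. For every $\pi\in\Pi$ and every epoch with first step $\tau$ and length $\ell$, some $M^*\in\mathcal Y$ satisfies*
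$$\sum_{k=\tau}^{\tau+\ell-1}\|\tilde o_k(M^*)-o^\pi_k\|=\mathcal O(1+\ell\epsilon).$$

*Proof:* Let $\Delta x=x^\pi-x^0$. Then
$$\Delta x_{k+1}=A\Delta x_k+B(u_k^\pi-u_k^0),\qquad e^\pi_k=e^0_k+C\Delta x_k.$$
Together with (3), these equations form a time-invariant system with state $(\Delta x,\xi)\in\mathbb R^\nu$, input $(o^0,r)$ and output $d^\pi$. Its matrices are bounded, and its state matrix is the closed-loop matrix $A_{cl}$ of $\pi$.

Let $\alpha=\det(I-qA_{cl})$. For $k>\nu$, express the outputs at steps $k-\nu,\dots,k$ through the inputs at those steps and the state at step $k-\nu$. By the Cayley–Hamilton theorem, that state cancels in $(\alpha d^\pi)_k$. Hence
$$(\alpha d^\pi)_k=\beta\phi_k\qquad(k>\nu)\tag{17}$$
for a matrix $\beta$ with $\|\beta\|=\mathcal O(1)$. By Lemma 3, $\|\alpha d^\pi\|_\infty=\mathcal O(1)$. So $\beta\phi_k$ is bounded although $\phi_k$ need not be.

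Write $1/\alpha=\sum_ih_iq^i$, where $|h_i|=\mathcal O(\rho^i)$ by (F). With $W$ the basis of the epoch, set
$$M^{*[i]}=\rho^{-i/2}h_i\,\beta W.$$
Each column of $W$ is a standard basis vector or a feature $\hat\phi_t$ with $t>\nu$. By (16) and (17),
$$\|M^*\|_F\le\kappa_*(1+\epsilon\kappa_M)$$
for a constant $\kappa_*\ge1$ independent of $\kappa_M$. Fix $\kappa_M=2\kappa_*$. Then $\epsilon\le1/\kappa_M$ implies $M^*\in\mathcal Y$.

Within the epoch,
$$d_k(M^*)=\sum_{i=0}^{\min(H,k-\tau)}h_i\,\beta\hat\phi_{k-i},\qquad d^\pi_k=\sum_{i=0}^{k-1}h_i\,(\alpha d^\pi)_{k-i}.$$
By (16) and (17), the terms present in both sums differ by $\mathcal O(\epsilon\rho^i)$. Each remaining term is $\mathcal O(\rho^i)$. Since $\rho^H\le1/T$,
$$\|d_k(M^*)-d^\pi_k\|=\mathcal O(\epsilon+1/T+\rho^{k-\tau}).$$

Finally, Lemma 3 gives $o^\pi=o^0+\mathcal Gd^\pi$, so
$$\tilde o_k(M^*)-o^\pi_k=(\hat o^0_k-o^0_k)+\big((\hat{\mathcal G}-\mathcal G)d^\pi\big)_k+\sum_{t=\tau}^k\hat G_{k,t}\big(d_t(M^*)-d^\pi_t\big)-\sum_{t<\tau}\hat G_{k,t}d^\pi_t.$$
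By Lemmas 2, 3, 5 and 6, this has norm $\mathcal O\big(\epsilon+1/T+(k-\tau+1)\rho^{k-\tau}\big)$. Summing over the epoch completes the proof. ∎
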